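# The Max K-Armed Bandit: A Sharp Double Exponential Sampling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Max K-Armed Bandit, $N$ trials are divided among $k$ arms and only the largest reward counts. Cicirello and Smith argued that, with Gumbel arms, the trials given to the observed best arm should grow double exponentially in the trials given to the others. We determine the exact sense in which this is true. The double exponential rate does not minimize the loss, but it is the fastest rate at which the loss can still tend to zero. For Gumbel arms with scales $a_i<a_1$, every policy with vanishing loss gives arm $i$ at least $(1-o(1))\ln\ln N/D(a_i/a_1)$ trials, where $D(\rho)=\ln\Gamma(\rho)-\gamma(1-\rho)$. A single policy, which knows neither the parameters nor the horizon, attains this bound for all arms at once. It explores exponentially less than earlier guarantees of vanishing loss require. We also find the exact price of a faster polylogarithmic decay of the loss, and we extend the result to other light-tailed families and to the generalized extreme value family.

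## Introduction

A bandit policy must spend some trials on arms that look inferior, in case appearances are wrong. When rewards are summed, the necessary number of such trials is known exactly. It is logarithmic in the horizon, with a constant given by a Kullback–Leibler divergence (Lai & Robbins 1985; Burnetas & Katehakis 1996).

The *Max K-Armed Bandit* (Cicirello & Smith 2005) models the allocation of restarts among search heuristics, where only the best solution is kept. Later work has produced policies whose loss, measured against the best single arm, tends to zero. This paper asks how little exploration that guarantee needs.

For Gumbel arms the answer is explicit. Let arm 1 have the unique largest scale, and require a loss of $o((\ln N)^{-\alpha})$ on every Gumbel bandit, where $\alpha\ge0$. The least possible number $n$ of trials on the other arms satisfies

$$N-n=\exp\big(\exp((c+o(1))\,n)\big),\qquad \frac1c=(1+\alpha)\sum_{i\ne1}\frac1{D(a_i/a_1)}. \tag{1}$$

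Here $D(\rho)=\ln\Gamma(\rho)-\gamma(1-\rho)$ and $\gamma$ is Euler's constant.

We first prove a lower bound for all adaptive policies and all light-tailed models, and then give a strategy that attains it in a broad class of models. We apply the results in three settings: (1) Gumbel arms; (2) generalized extreme value (GEV) arms, which Cicirello and Smith left untreated; and (3) arms with no parametric form.

## The Max K-Armed Bandit: Earlier Analyses

Let $M_N$ be the largest of the first $N$ rewards, and let $n_i(N)$ count the trials of arm $i$. Let $e_P(N)$ be the expected maximum of $N$ independent draws from a law $P$. With arm laws $P_1,\dots,P_k$, the loss of a policy is

$$l(N)=\max_i e_{P_i}(N)-\mathbb E M_N .$$

Following Holland (1975), Cicirello and Smith approximate this loss for Gumbel arms. They conclude that the optimal allocation obeys $N-n\sim\Theta(\exp(\exp(cn)))$ for an unspecified $c$. Their derivation bounds $N-n$ from one side and then lets $N$ grow with $n$ fixed. For $k$ arms, it treats the inferior arms as identical.

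Streeter and Smith (2006) show, for a class of GEV arms, that $O(k\ln(k/\delta)(\ln N)^2/\epsilon^2)$ trials identify an $\epsilon$-optimal arm with probability $1-\delta$. Carpentier and Valko (2014) and Achab et al. (2017) treat Pareto-like arms with polylogarithmic exploration. Nishihara, Lopez-Paz, and Bottou (2016) show that the best arm cannot be matched, in time to reach a given value, without distributional assumptions.

The closest results are those of Bhatt, Li, and Samorodnitsky (2021) and of Baudry, Russac, and Kaufmann (2022), who obtain vanishing loss for exponential tails by comparing order statistics. The explore-then-commit theorem of Baudry et al. takes a number of trials per arm that grows faster than $\ln N$. We know of no earlier result that determines the least exploration compatible with vanishing loss.

## The Least Possible Exploration

The lower bound rests on a simple balance. Overlooking the best Gumbel arm costs order $\ln N$, so it may happen only with probability of order $1/\ln N$. Evidence of that strength takes order $\ln\ln N$ samples. We now make this precise for general light tails.

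### Payoff Distribution Assumptions

The arm laws belong to a known set $\mathcal P$, the *model*. All laws are continuous and have finite means. Write $F_P$ for the distribution function and $\bar P=1-F_P$ for the tail.

Say that $P$ *dominates* $P'$ if $\bar P'(x)\le\bar P(x)-\bar P(x)^2$ whenever $\bar P(x)$ is small enough. This is weaker than the constant-factor dominance of Baudry et al. An *instance* is a $k$-tuple in which one law dominates every law different from it. For the analysis we label that law $P_1$, and we call an arm with any other law *inferior*.

In an instance there is an $x_0$ with $F_{P_1}(x_0)<1$ and $F_{P_1}\le F_{P_j}$ on $[x_0,\infty)$ for all $j$. Hence

$$\max_ie_{P_i}(N)\le e_{P_1}(N)+\delta_N,\qquad \delta_N=\int_{-\infty}^{x_0}F_{P_1}(x)^N\,dx, \tag{2}$$

and $\delta_N$ decays exponentially.

Except where Fréchet arms are explicitly admitted, every law is *light-tailed*. This means that it is bounded above, or that

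$$-\ln\bar P(x)\sim(x/a)^{1/\beta}\quad(x\to\infty)$$

for some $a=a(P)>0$ and $\beta=\beta(P)>0$. For a law bounded above, put $\beta(P)=0$ and let $a(P)$ be its right endpoint. In both cases $e_P(N)=O((\ln N)^{\beta(P)})$. A Gumbel law has $\beta=1$ and $a$ equal to its scale. A normal law has $\beta=1/2$.

The *type* of $P$ is the pair $(\beta(P),a(P))$, ordered lexicographically. A law dominates every law of lower type. For $\alpha\ge0$ define

$$C_i=\sup\left\{\frac{\alpha+\beta(Q)}{\mathrm{KL}(P_i\|Q)}:\ Q\in\mathcal P\text{ has higher type than }P_1\right\}, \tag{3}$$

with $\sup\emptyset=0$.

### The Lower Bound

**Lemma 1** *Let $Q$ be the law of one arm, and suppose that $F_Q\le F_{P_j}$ on $[x_0,\infty)$ for every arm $j$. For any policy and any $x_0\le u<v$,*

$$l(N)\ge(v-u)\big(\Pr(M_N\le u)-F_Q(v)^N\big)-\int_{-\infty}^{x_0}F_Q(x)^N\,dx .$$

**Proof** We have $l(N)\ge\int(\Pr(M_N\le x)-F_Q(x)^N)\,dx$. For $x\ge x_0$, each trial stays below $x$ with conditional probability at least $F_Q(x)$, so the integrand is nonnegative. On $[u,v]$ it is at least $\Pr(M_N\le u)-F_Q(v)^N$. Below $x_0$ it is at least $-F_Q(x)^N$. ∎

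**Theorem 1** *The Double Exponential Limit Theorem: Suppose that a policy, possibly randomized and dependent on $N$, has $l(N)\le O((\ln N)^{-\alpha})$ on every instance of a light-tailed model. Then on every instance, for every inferior arm $i$ and every $C<C_i$,*

$$\Pr\big(n_i(N)\le C\ln\ln N\big)\to0 .$$

**Proof** We apply the change of measure of Lai and Robbins to the event that the maximum is small. Assume $C>0$. Choose $Q$ in (3), of type $(\beta,a)$, and a number $z$ with

$$C\,\mathrm{KL}(P_i\|Q)<z<\alpha+\beta .$$

Choose $a''<a'<a$ close to $a$, and set $u=a''(\ln N)^\beta$ and $v=a'(\ln N)^\beta$. Since $Q$ has higher type than $P_1$, this can be done so that $N\bar P_1(u)\to0$ and $N\bar Q(v)\ge N^\epsilon$ for some $\epsilon>0$ and all large $N$. The first property and dominance give $\Pr(M_N>u)\to0$.

Replace the law of arm $i$ by $Q$. The result is an instance with dominant law $Q$, and we write $\Pr'$ for its probabilities. In Lemma 1 for this instance, both $F_Q(v)^N$ and the integral decay faster than any power of $N$. The loss guarantee therefore gives

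$$\Pr{}'(M_N\le u)=O\big((\ln N)^{-\alpha-\beta}\big).$$

Let $\Lambda_n$ be the sum of $\ln(dP_i/dQ)$ over the first $n$ rewards of arm $i$. The likelihood ratio of the whole history is $\exp(\Lambda_{n_i(N)})$. With $m=\lfloor C\ln\ln N\rfloor$, it follows that

$$\Pr(n_i(N)\le m)\le\Pr(M_N>u)+\Pr\Big(\max_{n\le m}\Lambda_n>z\ln\ln N\Big)+(\ln N)^z\Pr{}'(M_N\le u).$$

The first and third terms tend to zero. So does the second, because $\max_{n\le m}\Lambda_n/m\to\mathrm{KL}(P_i\|Q)$ by the strong law. ∎

## Exploration Strategy

The strategy runs in epochs $r=3,4,\dots$ and does not use $N$. Each arm has an infinite sequence of independent *test samples*. Reading a new entry costs one trial, and entries already read are reused. In epoch $r$ the policy reads some test samples, never going past entry $r^6$ of any arm. It uses them to select an arm $J_r$, which it then plays for $2^r$ *exploitation trials*. Exploitation rewards are not used in decisions.

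The next lemma is a horizon-free form of the decomposition used by Baudry et al.

**Lemma 2** *Let $p_r=\Pr(J_r\text{ is inferior})$ and $R=\lfloor\log_2N\rfloor+1$. On any instance, light-tailed or not,*

$$l(N)\le\delta_N+O\!\left(\frac{1+|e_{P_1}(N)|}{N}\Big(R^6+\sum_{r\le R}2^rp_r\Big)\right).$$

*In particular, on a light-tailed instance, $p_r=o(r^{-\alpha-\beta(P_1)})$ implies $l(N)\le o((\ln N)^{-\alpha})$.*

**Proof** Among the first $N$ trials, let $W$ count the test trials and the exploitation trials of inferior arms. No epoch after $R$ has begun, so $\mathbb EW\le kR^6+\sum_{r\le R}2^rp_r$.

Condition on the test samples. This fixes $W$, and the other $N-W$ rewards are independent draws from $P_1$. The function $e=e_{P_1}$ is concave, since its increments are $\int F_{P_1}^n(1-F_{P_1})\,dx$. If $W<N$, the conditional mean of $M_N$ is therefore at least

$$e(N-W)\ge e(N)-W\,\frac{e(N)-e(1)}{N-1}.$$

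If $W=N$ and $N$ is large, some exploitation trial has occurred, so the conditional mean is at least $\min_je_{P_j}(1)$. In both cases it falls short of $e(N)$ by $O((1+|e(N)|)W/N)$. Take expectations and use (2). ∎

To select $J_r$ we use two statistics. The first is an empirical quantile. For $n$ a multiple of $q$, let $T_i(n,q)$ be the $(n/q)$-th largest of the first $n$ test samples of arm $i$.

**Lemma 3** *Let $P_j$ dominate $P_i$, and let $q$ be large enough. Each of the events $\{T_i(n,q)\ge T_j(n,q)\}$ and $\{\bar P_j(T_j(n,q))\notin[1/(2q),2/q]\}$ has probability at most $2\exp(-n/(2q^4))$.*

**Proof** Choose $x$ with $\bar P_j(x)=1/q+1/(2q^2)$. Dominance gives $\bar P_i(x)\le1/q-1/(2q^2)$. The first event requires one of the two empirical tail frequencies at $x$ to deviate, in a specified direction, by $1/(2q^2)$. The second requires a deviation of at least $1/(2q)$ at a point where $\bar P_j$ equals $1/(2q)$ or $2/q$. Hoeffding's inequality bounds both. ∎

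The second statistic is that of Hoeffding's (1965) multinomial test. Fix an enumeration of the rationals, and cut the line at the first $\lfloor h^{1/4}\rfloor$ of them. Let $K_h(P,Q)$ be the divergence between the laws that $P$ and $Q$ induce on the cells. We use two standard facts:

- $K_h(P,Q)$ increases to $\mathrm{KL}(P\|Q)$ as $h\to\infty$ (Gray 2011).
- With $d$ cells, the empirical law $\hat P_n$ of $n$ draws from $P$ satisfies $\Pr(nK_h(\hat P_n,P)\ge z)\le(n+1)^de^{-z}$ (Cover & Thomas 2006, Chapter 11).

By the second fact, for each $s>0$ and uniformly in $P$,

$$\Pr\big(nK_h(\hat P_n,P)\ge s(h+\sqrt h)\text{ for some }n\le h^2\big)\le\exp\big(-sh-s\sqrt h+O(h^{1/4}\ln h)\big). \tag{4}$$

**Lemma 4** *Let $h_r\to\infty$, and let the distribution functions of laws $S_r$ converge pointwise to that of a continuous law $P$. Let the laws $Q_r$ lie in one location–scale family of continuous laws, with $\limsup K_{h_r}(S_r,Q_r)\le d<\infty$. Then along a subsequence their parameters converge to those of a member $Q$ with $\mathrm{KL}(P\|Q)\le d$.*

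**Proof** Let $Q_r$ be the law of $b_r+\sigma_rZ$. Take two bounded intervals with rational endpoints, disjoint closures, and positive $P$-mass. The bounded divergence forces each to have $Q_r$-mass at least some $\epsilon>0$ for large $r$.

Since $Z$ has no atoms, $\sigma_r$ is bounded above. Choose $B$ with $\Pr(|Z|>B)<\epsilon$. Both intervals meet $[b_r-\sigma_rB,\,b_r+\sigma_rB]$, so $\sigma_r$ is bounded away from zero and $b_r$ is bounded.

Pass to a convergent subsequence with limit $Q$. For fixed $h$, lower semicontinuity and monotonicity give $K_h(P,Q)\le\liminf K_{h_r}(S_r,Q_r)\le d$. Let $h\to\infty$. ∎

The selection rule makes a cheap guess and then verifies it, in the manner of Kiefer and Sacks (1963). In epoch $r$, put $h=\ln r$ and $q=\lceil h^{1/10}\rceil$. Let $\hat P_{i,n}$ be the empirical law of the first $n$ test samples of arm $i$.

1. **Nominate.** Let $j$ maximize $T_j(q^5,q)$.
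2. **List the rivals.** Put $u=T_j(r^6,r)$. A *rival* is a law $Q\in\mathcal P$ with $\alpha+\beta(Q)>0$ and $\bar Q(u)\ge1/(2r)$.
3. **Test the other arms.** For each $i\ne j$, examine $n=1,2,\dots,\lfloor h^2\rfloor$ in turn. Stop and *dismiss* arm $i$ for this epoch as soon as
$$nK_h(\hat P_{i,n},Q)\ge(\alpha+\beta(Q))(h+\sqrt h)\quad\text{for every rival }Q .$$
4. **Hold a runoff.** Among $j$ and the arms not dismissed, let $J_r$ maximize $T_i(r^6,r)$.

Call a light-tailed model *regular* if its laws with $\alpha+\beta(Q)>0$ are unbounded above and form finitely many location–scale families with unimodal densities. For $\alpha=0$, a regular model may also contain any collection of laws bounded above. Some condition of this kind is to be expected. Even in sequential testing, an arbitrary model need not admit one procedure that is optimal on all instances (Degenne & Serré 2026).

**Theorem 2** *The Sharp Double Exponential Sampling Theorem: On every instance of a regular model, this policy has $l(N)\le o((\ln N)^{-\alpha})$. For every inferior arm $i$,*

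$$\limsup_{N\to\infty}\frac{n_i(N)}{\ln\ln N}\le C_i\ \text{ almost surely},\qquad\frac{n_i(N)}{\ln\ln N}\to C_i\ \text{ in probability}.$$

**Proof** Let $(\beta_1,a_1)$ be the type of $P_1$. Let $G_r$ be the event that, for every arm $j$ with law $P_1$, the statistic $T_j(r^6,r)$ exceeds that of every inferior arm and satisfies $\bar P_1(T_j(r^6,r))\in[1/(2r),2/r]$. Lemma 3 gives $\Pr(G_r^c)=O(e^{-r^2/2})$. It also shows that the nominee is inferior with probability $O(e^{-q/2})$.

*The loss.* On $G_r$, the selected arm can be inferior only if the nominee is inferior and arm 1 is dismissed. If $\alpha+\beta_1=0$, this already gives $p_r\to0$, which suffices for Lemma 2.

Suppose that $\alpha+\beta_1>0$. On $G_r$ an inferior nominee has $u<T_1(r^6,r)$, so $P_1$ is a rival. Dismissing arm 1 then requires the event in (4), with $P=P_1$ and $s=\alpha+\beta_1$. Thus $p_r=o(r^{-\alpha-\beta_1})$, and Lemma 2 applies.

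*The allocation.* The nomination depends on $r$ only through $q$. Apply the Borel–Cantelli lemma over $q$ and over $r$. Almost surely, for all large $r$, the nominee has law $P_1$ and $G_r$ holds. Consequently $J_r$ has law $P_1$, and the threshold $u=u_r$ satisfies

$$u_r/(\ln r)^{\beta_1}\to a_1. \tag{5}$$

Fix an outcome on which this holds and the empirical distribution functions converge.

Assume $C_i<\infty$, and fix $C>C_i$. We claim that in every late epoch arm $i$ is dismissed by $n=\lceil Ch\rceil$. If not, then in infinitely many epochs some rival $Q_r$ has

$$K_h(\hat P_{i,\lceil Ch\rceil},Q_r)<(\alpha+\beta(Q_r))\,\frac{h+\sqrt h}{Ch}.$$

We may take these rivals from a single family, with exponent $\beta>0$. Lemma 4 yields a limit $Q$ in that family with $\mathrm{KL}(P_i\|Q)\le(\alpha+\beta)/C$.

Along the subsequence the parameters converge and $\bar Q_r(u_r)\ge1/(2r)$. Hence $u_r\le(a(Q)+o(1))(\ln r)^\beta$. By (5), the type of $Q$ is at least that of $P_1$.

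Now stretch $Q$ about its mode by a factor $\lambda>1$. The resulting law $Q_\lambda\in\mathcal P$ has strictly higher type than $P_1$. By unimodality its density is at least $1/\lambda$ times that of $Q$, so

$$\mathrm{KL}(P_i\|Q_\lambda)\le(\alpha+\beta)/C+\ln\lambda .$$

Letting $\lambda\downarrow1$ in (3) gives $C_i\ge C$. This contradiction proves the claim.

Nomination reads only $O(\sqrt h)$ samples, test samples are reused, and arm $i$ is exploited in finitely many epochs. Hence $n_i(N)\le C\ln R+O(1)=C\ln\ln N+O(1)$. Let $C\downarrow C_i$. Theorem 1 supplies the matching lower bound, including the case $C_i=\infty$. ∎

## Gumbel Arms

**Problem Formalization:** The model consists of all laws $F(x)=\exp(-e^{-(x-b)/a})$, with $a$ and $b$ unknown. It is regular. Dominance orders its members by scale and then by location, so every $k$-tuple is an instance. Also $e_P(N)=b+a(\gamma+\ln N)$.

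**The Constant:** A draw from $P_i$ can be written $b_i-a_i\ln E$, with $E$ standard exponential. Let $Q$ have parameters $(a,b)$, and put $\rho=a_i/a$ and $t=(b-b_i)/a$. From $\mathbb E\ln E=-\gamma$ and $\mathbb EE^\rho=\Gamma(1+\rho)$ we get

$$\mathrm{KL}(P_i\|Q)=-\ln\rho-\gamma(1-\rho)-1-t+e^t\,\Gamma(1+\rho). \tag{6}$$

The minimum over $t$ occurs at $e^t=1/\Gamma(1+\rho)$ and equals $D(\rho)$. The function $D$ is strictly convex with $D(1)=D'(1)=0$, so it decreases on $(0,1]$. Therefore

$$C_i=\frac{1+\alpha}{D(a_i/a_1)}, \tag{7}$$

and Theorems 1 and 2 give (1). For example, an arm with half the best scale needs about $3.52\ln\ln N$ trials for the loss to vanish.

**Two Corrections:** The original sampling theorem must be qualified in two ways. First, if an inferior arm ties the best scale, then $C_i=\infty$ and no constant $c>0$ is possible.

Second, a double exponential allocation is not the one that minimizes the loss. The policy that simply holds a runoff among all arms in each epoch has $l(N)=O((\ln N)^7/N)$, by Lemmas 2 and 3. Theorem 1, applied with every $\alpha$, shows that any policy with such a guarantee has $n_i(N)/\ln\ln N\to\infty$ in probability.

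**Uniform Guarantees:** So far the loss has been controlled one instance at a time. When $N$ is known, control that is uniform over all Gumbel bandits leaves (7) unchanged for arms of smaller scale. Put $L=\ln N$ and $A=\max_ia_i$.

**Theorem 3** *The Uniform Sampling Theorem:*

*(a) Fix $\alpha\ge0$ and $\omega(N)\to\infty$ with $\omega(N)\le L$. There is a policy with $\sup l(N)/A\le o(L^{-\alpha})$, the supremum being over all Gumbel $k$-tuples, that has the following properties on each instance. Every arm with $a_i<A$ has $n_i(N)/\ln\ln N\to C_i$ in probability. Every inferior arm receives $O(\omega(N)L^{2+2\alpha})$ trials with probability tending to one.*

*(b) Under any policy with $\sup l(N)/A\le o(1)$, every arm with $a_i=A$ has $n_i(N)/L^2\to\infty$ in probability.*

**Proof** (a) Put $v_i=e_{P_i}(N)$. Two draws from arm $i$ have $\mathbb E|X-X'|=2a_i\ln2$, so

$$\frac{X+X'}2+\frac{L\,|X-X'|}{2\ln2}$$

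is unbiased for $v_i$. Let $\hat v_i(n)$ be its average over the first $n$ disjoint pairs of test samples. The error of one pair, divided by $a_iL$, has an exponential moment bounded uniformly in the parameters and in $L\ge1$. The variance bound and Bernstein's inequality give, with absolute constants and for $x\ge1$,

$$\mathbb E|\hat v_i(n)-v_i|=O(AL/\sqrt n),\qquad\Pr(|\hat v_i(n)-v_i|\ge ALx)\le2e^{-c_0nx}. \tag{8}$$

Put $h=\ln L$ and $n^*=\lceil\omega(N)L^{2+2\alpha}\rceil$. Run the four steps once, with these changes:

- The nominee $j$ maximizes $\hat v_j(\lceil\sqrt h\,\rceil)$.
- The rivals are the Gumbel laws with $e_Q(N)\ge\hat v_j(n^*)$.
- The runoff uses $\hat v_i(n^*)$, and its winner $J$ gets all remaining trials.

For large $N$, testing takes at most $2kn^*$ trials. With $\Delta_i=\max_mv_m-v_i$, we get $l(N)\le\mathbb E\Delta_J+O(An^*/N)$.

Let $\eta=\sum_i|\hat v_i(n^*)-v_i|$. By (8), $\mathbb E\eta=o(AL^{-\alpha})$. The nominee enters the runoff, so always $\Delta_J\le\Delta_j+\eta$.

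Fix an arm with $\Delta_i=0$. If it enters the runoff, then $\Delta_J\le\eta$. If its law is not a rival, then $\Delta_j\le\eta$. Otherwise the event $B$ in (4) occurs for this arm, with $s=1+\alpha$. Thus

$$\mathbb E\Delta_J\le2\,\mathbb E\eta+ALh\Pr(B)+\mathbb E[\Delta_j;\ \Delta_j>ALh].$$

The second term is $o(AL^{-\alpha})$ by (4). The nominee's gap $\Delta_j$ is at most twice the largest estimation error at nomination. So by (8) the third term is $O(ALh\exp(-c_0h^{3/2}/2))=o(AL^{-\alpha})$. All these bounds are uniform.

On a fixed instance the gaps of inferior arms are eventually bounded away from zero. So $J$ is inferior with probability tending to zero, which gives the $O(n^*)$ bound.

Finally, use the same test sequences for all $N$. The strong law gives $\hat v_i(n)/L\to a_i$ as $n,L\to\infty$. Hence the nominee eventually has scale $A$, and every convergent sequence of rivals has limiting scale at least $A$. The allocation argument of Theorem 2 now applies to each arm with $a_i<A$.

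(b) Rescale so that $A=a_i=1$. Suppose that $\Pr(n_i(N)\le HL^2)\ge2\epsilon$ for some $H,\epsilon>0$ and infinitely many $N$. Choose a constant $y$ with $\Pr(M_N>L+y)\le\epsilon$ for all large $N$. The event

$$\mathcal E=\{n_i(N)\le HL^2,\ M_N\le L+y\}$$

then has probability at least $\epsilon$ along this subsequence.

Change the scale of arm $i$ to $1+\tau/L$, for a large constant $\tau$, and call its new law $Q$. By (6), $\mathrm{KL}(P_i\|Q)=O(\tau^2/L^2)$. The event $\mathcal E$ depends on only the first $HL^2$ draws of arm $i$. The data processing inequality therefore gives $\epsilon\ln(1/\Pr'(\mathcal E))\le\ln2+O(H\tau^2)$.

If $\tau>2\max_j(b_j-b_i)$ and $N$ is large, Lemma 1 applies to the new instance with $x_0=L/2$, $u=L+y$, and $v=u+1$. Its integral tends to zero. The new loss is thus at least

$$\exp\big(-(\ln2+O(H\tau^2))/\epsilon\big)-\exp\big(-e^{\tau+b_i-y-1}\big)-o(1).$$

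For large $\tau$ this is bounded away from zero, a contradiction. ∎

For Gumbel arms, then, the $(\ln N)^2$ factor of Streeter and Smith is needed exactly on the arms that tie the best scale.

## Generalized Extreme Value Arms

**Problem Formalization:** The model now consists of all GEV laws with finite mean. Besides the Gumbel laws, these are:

- the Weibull laws, $F(x)=\exp(-\kappa(b-x)^\nu)$ for $x<b$, with $\kappa,\nu>0$; and
- the Fréchet laws, $F(x)=\exp(-\kappa(x-b)^{-1/\xi})$ for $x>b$, with $\kappa>0$ and $0<\xi<1$.

Dominance orders this model totally, so every $k$-tuple is an instance. Indeed, at the larger right endpoint, the tail ratio of two distinct laws has a limit other than one, unless they are translates of one Fréchet law. In that case the tails differ by order $x^{-1-1/\xi}$, which exceeds the squared tail $O(x^{-2/\xi})$.

Let $a^*$ be the largest scale of a Gumbel arm, or zero if there is none. Put

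$$D_i=\inf\{\mathrm{KL}(P_i\|Q):Q\text{ is Gumbel with scale greater than }a^*\}.$$

For a Gumbel arm, $D_i=D(a_i/a^*)$. For a Weibull arm, $D_i>0$ by Lemma 4.

**Theorem 4** *The GEV Sampling Theorem: There is a horizon-free policy whose loss vanishes on every instance of this model and which, when no arm is Fréchet, has $n_i(N)/\ln\ln N\to1/D_i$ in probability for each inferior arm. No policy with bounded loss on every instance has a smaller constant. Every such policy gives an inferior Fréchet arm $\Omega(\ln N)$ trials with probability tending to one.*

**Proof** The Gumbel and Weibull laws form a regular model for $\alpha=0$, in which $C_i=1/D_i$. Theorem 1 for this submodel shows that the constant cannot be lowered.

Use the policy of Theorem 2 for the submodel, with one added rule. Writing $m=q^5$, an arm may be dismissed only if one of its first $m$ test samples is below $-\sqrt{\ln\ln m}$.

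A Gumbel or Weibull draw falls below this level with probability $m^{-o(1)}$. By the Borel–Cantelli lemma, such an arm almost surely meets the rule in all late epochs. The rule only makes dismissal harder, so the bound on $p_r$ still holds. Theorem 2 therefore remains valid when no arm is Fréchet.

If some arm is Fréchet, then so is $P_1$, with shape $\xi_1<1$. Its support is bounded below, so arm 1 is never dismissed after some fixed epoch. Thus $p_r=O(e^{-r^2/2})$. Since $e_{P_1}(N)=O(N^{\xi_1})$, Lemma 2 gives $l(N)\le O(N^{\xi_1-1}(\ln N)^6)$.

Lastly, let arm $i$ be Fréchet and inferior. Take a Fréchet law $Q$ with shape $\xi\in(\xi_1,1)$ and left endpoint below that of $P_i$. The density of $P_i$ is bounded, and on its support the density of $Q$ has a polynomial lower bound. Hence $\mathrm{KL}(P_i\|Q)<\infty$.

Repeat the proof of Theorem 1 with $u=N^\zeta$ and $v=2u$, where $\xi_1<\zeta<\xi$. Lemma 1 gives $\Pr'(M_N\le u)=O(N^{-\zeta})$. The change of measure then gives $\Pr(n_i(N)\le C\ln N)\to0$ for every $C<\zeta/\mathrm{KL}(P_i\|Q)$. ∎

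## Arms with No Parametric Form

**Problem Formalization:** Bhatt et al. and Baudry et al. consider exponential tails, $\bar P(x)\sim\kappa e^{-x/a}$, with the rest of the law unspecified. In this model the double exponential rate is missed by an arbitrarily small margin. The upper bound below follows the reasoning of Baudry et al., with a smaller budget.

**Theorem 5** *The Model-Free Sampling Theorem: For any $\omega(N)\to\infty$ there is a horizon-free policy that, on every light-tailed instance, has $l(N)\le o((\ln N)^{-\alpha})$ for all $\alpha$ and almost surely has $n_i(N)\le\omega(N)\ln\ln N$ for all large $N$ and all inferior arms. Conversely, bounded loss on all instances with exponential tails forces $n_i(N)/\ln\ln N\to\infty$ in probability on each of them.*

**Proof** Let integers $q_r\in[2,r]$ increase to infinity, and let $J_r$ maximize $T_i(q_r^5\lceil\ln r\rceil,q_r)$. For large $r$, Lemma 3 gives $p_r\le2k\,r^{-q_r/2}$. Lemma 2 bounds the loss, and the Borel–Cantelli lemma shows that inferior arms are selected finitely often. Thus $n_i(N)\le q_R^5\lceil\ln R\rceil+O(1)$, which suffices if $q_r$ grows slowly enough.

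For the converse, let $Q=(1-\epsilon)P_i+\epsilon S$, where $S$ is an exponential law with scale greater than $a(P_1)$. Then $Q$ has an exponential tail, its type exceeds that of $P_1$, and $\mathrm{KL}(P_i\|Q)\le-\ln(1-\epsilon)$. So $C_i=\infty$, and Theorem 1 applies. ∎

## Conclusions

The double exponential rate of the Max K-Armed Bandit marks the least exploration under which a policy can keep up with the best arm. For Gumbel arms its constant depends only on the ratios of the scales, and each further power of $1/\ln N$ in the loss costs arm $i$ another $\ln\ln N/D(a_i/a_1)$ trials. The rate extends to other light-tailed families and to GEV bandits without Fréchet arms. It fails for tied Gumbel scales, for inferior Fréchet arms, and, narrowly, for unspecified exponential tails.

These results are asymptotic. Since $\ln\ln N$ grows very slowly, lower-order terms will dominate at practical horizons, and we make no claim about the empirical performance of the policies.

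## References

Achab, M.; Clémençon, S.; Garivier, A.; Sabourin, A.; and Vernade, C. 2017. Max K-armed bandit: On the ExtremeHunter algorithm and beyond. *ECML PKDD*, 389–404.

Baudry, D.; Russac, Y.; and Kaufmann, E. 2022. Efficient algorithms for extreme bandits. *AISTATS*.

Bhatt, S.; Li, P.; and Samorodnitsky, G. 2021. Extreme bandits using robust statistics. arXiv:2109.04433.

Burnetas, A. N., and Katehakis, M. N. 1996. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17(2):122–142.

Carpentier, A., and Valko, M. 2014. Extreme bandits. *NIPS*.

Cicirello, V. A., and Smith, S. F. 2005. The max K-armed bandit: A new model of exploration applied to search heuristic selection. *AAAI*.

Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

Degenne, R., and Serré, G. 2026. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

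Gray, R. M. 2011. *Entropy and Information Theory*, 2nd ed. Springer.

Hoeffding, W. 1965. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics* 36(2).

Holland, J. H. 1975. *Adaptation in Natural and Artificial Systems*. University of Michigan Press.

Kiefer, J., and Sacks, J. 1963. Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics* 34(3).

Lai, T. L., and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22.

Nishihara, R.; Lopez-Paz, D.; and Bottou, L. 2016. No regret bound for extreme bandits. *AISTATS*.

Streeter, M. J., and Smith, S. F. 2006. An asymptotically optimal algorithm for the max k-armed bandit problem. *AAAI*, 135–142.
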